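\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\nA}[1]{\|#1\|_{\mathrm a}}
\newcommand{\nE}[1]{\|#1\|_{\mathrm e}}
\newcommand{\SN}[1]{\|#1\|_2}
\newcommand{\FN}[1]{\|#1\|_F}
\newcommand{\PO}{\mathcal P_\Omega}
\newcommand{\PT}{\mathcal P_{\mathcal T}}
\newcommand{\Ex}{\mathbb E}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\QR}{QR}

\begin{document}
\title{Provable Matrix Completion with Nonconvex Regularization\\ from a Near-Optimal Number of Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonconvex low-rank regularizers are popular in matrix completion because they are accurate and their proximal steps need only a few singular vectors. However, the guarantees for the fast solvers built on them concern critical points, not recovery. In this paper, we prove recovery for a proximal gradient algorithm of this kind. Consider an $n\times n$ $\mu$-incoherent matrix with rank $r$ and condition number $\kappa$, whose entries are observed independently with probability $p$. The algorithm starts at zero, has stepsize $1/p$, and reuses the same entries throughout. After its first step, it runs one warm-started power step per iteration. For the capped-$\ell_1$, SCAD, MCP and truncated nuclear norm regularizers with suitably chosen parameters, $O(\kappa^2\mu rn\log n)$ noiseless entries give linear convergence to the matrix with high probability, and no iterate has rank above $r$. This order is optimal for bounded $\kappa$. A continuation stage with a smoothed cutoff replaces $\kappa^2$ by $(\log\log n\kappa)^5$. Under Gaussian noise, the limit attains the oracle error with constant $1+o(1)$, provided that the sample size exceeds these bounds by a growing factor and the smallest nonzero singular value exceeds the spectral noise level by a polylogarithmic factor. The main tool is a pair of matrix norms in which the sampling error is a contraction, even on matrices that depend on the sample.
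\end{abstract}

\section{Introduction}

Matrix completion asks for a low-rank matrix given a small random subset of its entries \cite{cr09}. It is a basic model in collaborative filtering, sensor localization and image processing. For an $n\times n$ matrix of rank $r$ and incoherence $\mu$, order $\mu rn\log n$ entries are necessary \cite{ct10}. The standard convex approach penalizes the nuclear norm, which shrinks the large singular values as much as the small ones.

To remove this bias, one can use a nonconvex regularizer such as the capped-$\ell_1$ penalty \cite{zhang10}, the smoothly clipped absolute deviation (SCAD) \cite{fan01}, the minimax concave penalty (MCP) \cite{mcp10} or the truncated nuclear norm (TNN) \cite{hu13}. Yao, Kwok and Zhong \cite{fancl} made these practical with the FaNCL algorithm. They observed that the proximal operator discards every singular value below a cutoff, so that a few warm-started power iterations can replace the singular value decomposition (SVD). On synthetic data, FaNCL finds the correct rank and has about half the error of the nuclear norm.

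However, their analysis only concerns convergence to a critical point. It does not say whether this point is near the unknown matrix, how many entries are needed, why the iterates stay low-rank, or why so few power iterations are enough. The obstacle is that every iterate depends on the sample to which it is then applied. Leave-one-out arguments handle this dependence for related algorithms, but need a sample size that is at least quadratic in $r$ \cite{ding20,cll20,ccfmy20}.

In this paper, we answer these questions for a variant of FaNCL with stepsize $1/p$, where $p$ is the sampling rate. We assume standard incoherence, independent uniform sampling, and a cutoff that lies above the noise level and below a fixed fraction of the smallest nonzero singular value. With $\kappa$ the condition number, the following hold with high probability.
\begin{itemize}
\item For a suitable cutoff, $O(\kappa^2\mu rn\log n)$ entries give linear convergence from zero, with exact recovery when there is no noise. All iterates have rank at most $r$, and one power step per iteration suffices after the first.
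\item Continuation with a smoothed cutoff reduces the sample size to $O(\mu rn\log n\,(\log\log n\kappa)^5)$.
\item With i.i.d.\ symmetric subexponential noise, the limit differs from the oracle least squares estimator only by a term that is quadratic in the noise level.
\end{itemize}
To our knowledge, these are the first guarantees linear in $r$ for a plain singular value thresholding iteration with a nonconvex regularizer, run on a single sample of entries. They also cover singular value projection (SVP) \cite{svp10}, for which the leave-one-out bound is $O(\kappa^6\mu^4r^6n\log n)$ \cite{ding20}.

The proof gives the cutoff a second role. Because small singular values are discarded, every term in the expansion of an iterate contains an incoherent factor. We show that expressions with this property contract under resampling by the \emph{same} sample, however deeply they are nested.

Section~\ref{sec:back} gives the model and earlier work. Section~\ref{sec:alg} presents the algorithm and its guarantees, and Section~\ref{sec:concl} concludes. The proofs are in the appendix.

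In the sequel, matrices to be completed are $m\times n$ with $m\le n$, and $d=m+n$. We write $\sigma_i(X)$ for the $i$th singular value, $\SN{X}$ and $\FN{X}$ for the spectral and Frobenius norms, $X^+$ for the pseudoinverse, and $[X]_r$ for the best rank-$r$ approximation. The entrywise product is $\circ$, and $\QR(X)$ is an orthonormal basis of the range of $X$. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants.

\section{Background}
\label{sec:back}

\subsection{Noisy Matrix Completion}

Let $M=U\Sigma V^\top$ be a fixed matrix with nonzero singular values $\sigma_1\ge\dots\ge\sigma_r$, and let $\kappa=\sigma_1/\sigma_r$. We observe $\Omega\in\{0,1\}^{m\times n}$ and $\PO(O)=\Omega\circ O$, where $O=M+G$. We make the following assumptions.
\begin{itemize}
\item[A1.] The rows of $U$ have squared norm at most $\mu r/m$, and those of $V$ at most $\mu r/n$.
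\item[A2.] The $\Omega_{ij}$ are i.i.d.\ Bernoulli with known mean $p$. The $G_{ij}$ are i.i.d., symmetric and independent of $\Omega$, with $\Ex\exp(|G_{ij}|/\tau)\le3$.
\end{itemize}
This includes $\mathcal N(0,\tau^2)$ noise. We allow $\tau=0$, which means $G=0$.

Let $\Pi_U=UU^\top$ and $\Pi_V=VV^\top$. The tangent space $\mathcal T$ at $M$ is the range of the orthogonal projection $\PT(X)=\Pi_UX+X\Pi_V-\Pi_UX\Pi_V$. As in \cite{cp10}, the benchmark is the \emph{oracle estimator}, which is given $\mathcal T$:
\[
X^{\rm or}=\arg\min_{X\in\mathcal T}\FN{\PO(X-O)}.
\]

\subsection{Nonconvex Regularizers and Their Proximal Steps}

We consider the problem
\begin{equation}\label{eq:obj}
\min_X\ F(X)\equiv\frac1{2p}\FN{\PO(X-O)}^2+\mathcal R(X),
\end{equation}
where $\mathcal R$ depends only on the singular values. Let $\prox(Z)=\arg\min_X\frac12\FN{X-Z}^2+\mathcal R(X)$. A proximal gradient step maps $X$ to $\prox(Z(X))$, where
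\begin{equation}\label{eq:Z}
Z(X)=X+\tfrac1p\PO(O-X)=M+H\circ(M-X)+W,
\end{equation}
with $H_{ij}=\Omega_{ij}/p-1$ and $W=\PO(G)/p$. We need one property of the regularizer.
\begin{itemize}
\item[A3.] There are a cutoff $\gamma>0$ and a ratio $b\ge1$ such that $\prox(Z)=[Z]_r$ whenever $\sigma_{r+1}(Z)<\gamma$ and $\sigma_r(Z)>b\gamma$.
\end{itemize}
Table~\ref{tab:reg} lists examples, which follow from the usual closed-form proximal operators. Only the TNN needs to know $r$. In $O(\cdot)$ statements we treat $b$ as a constant.

\begin{table}[ht]
\centering
\caption{Regularizers that satisfy A3, with weight $\lambda$ and shape parameter $\theta$.}
\label{tab:reg}
\begin{tabular}{c|c|c|c}\hline
regularizer & condition & $\gamma$ & $b$\\\hline
capped-$\ell_1$: $\lambda\sum_i\min(\sigma_i(X),\theta)$ & $\theta\ge\lambda/2$ & $\lambda$ & $\theta/\lambda+1/2$\\
SCAD & $\theta>2$ & $\lambda$ & $\theta$\\
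MCP & $\theta>1$ & $\lambda$ & $\theta$\\
TNN: $\lambda\sum_{i>\theta}\sigma_i(X)$ & $\theta=r$ & $\lambda$ & $1$\\\hline
\end{tabular}
\end{table}

FaNCL rests on the following observation. It is stated in \cite{fancl} for proximal operators, and its proof uses only the cutoff.

\begin{prop}[\cite{fancl}]\label{pr:small}
Let $\mathcal S$ apply to each singular value a function that vanishes on $[0,\gamma)$. Let $Q$ have orthonormal columns whose span contains all left singular vectors of $Z$ with singular value at least $\gamma$. Then $\mathcal S(Z)=Q\,\mathcal S(Q^\top Z)$.
\end{prop}

\subsection{Existing Recovery Guarantees}

Solvers for (\ref{eq:obj}) have mostly been analyzed for stationarity \cite{fancl,msw20}. Gui, Han and Gu \cite{gui16} prove statistical and oracle properties of the regularized estimator under restricted strong convexity, which for completion involves a spikiness condition. They do not follow the unconstrained iteration (\ref{eq:Z}).

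Among methods that reuse one sample, OptSpace \cite{kmo10} and the leave-one-out analyses \cite{ding20,cll20,ccfmy20} need at least $r^2n$ entries. The same is true of the analysis showing that debiased estimators attain the oracle error \cite{cfmy19}. For Gaussian measurements, St\"oger and Zhu \cite{sz24} obtained a linear dependence on $r$ for factored gradient descent.

Very recently, the optimal order $\mu rn\log n$ was established for exact recovery by nuclear norm minimization \cite{hariri26,yan26}. Nonconvex methods with comparable sample sizes have also appeared. The method of Cai, Lu and You \cite{cai26} is initialized in stages on fresh observations, and \cite{opt27} gives a randomized algorithm that takes the rank as input. Our subject is different: the proximal iteration for (\ref{eq:obj}) itself, with noise and with no division of the sample.

\section{Proposed Algorithm}
\label{sec:alg}

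By (\ref{eq:Z}), an error $E=M-X$ produces the perturbation $N=H\circ E+W$, and thresholding $M+N$ produces the next error. We first construct norms in which $E\mapsto H\circ E$ is small. We then show that the thresholding steps are bounded in the same norms.

\subsection{Norms in Which Sampling Is a Contraction}

We regard $m\times m$, $m\times n$, $n\times m$ and $n\times n$ matrices as the four blocks of a $d\times d$ matrix, padded with zeros. Let $\nu=\mu r/m$, so that $\nu\ge1/d$. Call $A\in\mathbb C^{d\times d}$ \emph{flat} if $A=PQ^*$, where $P,Q\in\mathbb C^{d\times d}$ have spectral norm at most $1$ and rows of norm at most $\sqrt\nu$. By A1, the matrices
\begin{equation}\label{eq:dict}
\Pi_U,\qquad \Pi_V,\qquad M/\sigma_1,\qquad \sigma_rM^+
\end{equation}
are flat. The familiar bound $\SN{H\circ A}\le\nu\SN{H}$ holds for all flat $A$ at once, but for $m=n$ it is small only when $np\gtrsim\mu^2r^2$. The following Proposition avoids this loss.

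\begin{prop}\label{pr:norms}
Assume A2. Let $\mathcal A$ be a deterministic set of $J\ge1$ flat matrices. For a sufficiently large $C_0$, put
\[
\delta_J=C_0\sqrt{\nu\log d\,\log(2J)/p},\qquad \omega_J=12\,\delta_J\tau\sqrt{n/\nu},
\]
and suppose that $\delta_J\le1$. With probability at least $1-d^{-10}$, there are two transposition-invariant norms $\nA{\cdot}$ and $\nE{\cdot}$ on $\mathbb C^{d\times d}$ such that, for all $X$ and $Y$,
\begin{enumerate}
\item[(N1)] $\SN{X}\le\nA{X}\le\nE{X}\le d^6\SN{X}$, and $\nA{I}=1$;
\item[(N2)] $\nA{XY}\le\nA{X}\nA{Y}$, and $\max(\nE{XY},\nE{YX})\le\nA{X}\nE{Y}$;
\item[(N3)] $\nE{A}\le4$ for every $A\in\mathcal A$;
\item[(N4)] $\nA{H\circ X}\le\delta_J\nE{X}$, and $\nA{W}\le\omega_J$.
\end{enumerate}
\end{prop}

Errors will be measured in $\nE{\cdot}$, and perturbations in the algebra norm $\nA{\cdot}$. The norms depend on the sample and are never computed. Since (N4) holds for \emph{every} $X$, the rest of the analysis is deterministic.

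The proof is a moment calculation. For the linear series arising in nuclear norm minimization, this approach is due to Cand\`es and Tao \cite{ct10}, and in view of \cite{hariri26,yan26} we claim no novelty in that case. Here it is applied to arbitrarily nested products. We bound graph sums by operator norms in the spirit of Mingo and Speicher \cite{ms12}, and turn a bounded family of products into a norm as Rota and Strang do \cite{rs60}.

\subsection{One Warm-Started Power Step}

The following Proposition shows that a single power step, started from the current iterate, agrees with the exact truncated SVD to first order. Its constants do not involve $\kappa$.

\begin{prop}\label{pr:power}
Suppose that (N1)--(N3) hold and $\mathcal A$ contains (\ref{eq:dict}). There are $c_1\le1/4$, $C_1\ge1$ and a map $\Psi(E,N)$, defined for real $m\times n$ matrices with $\nA{E},\nA{N}\le c_1\sigma_r$, with the following properties.
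\begin{enumerate}
\item If $M-E$ has rank $r$ and right singular vectors $V'$, and $Q=\QR((M+N)V')$, then $M-QQ^\top(M+N)=\Psi(E,N)$.
\item On its domain,
\begin{align}
\nE{\Psi(E,N)}&\le C_1\nA{N},\label{eq:p1}\\
\nE{\Psi(E,N)-\Psi(E',N')}&\le C_1\nA{N-N'}+C_1\nA{N}\nA{E-E'}/\sigma_r,\label{eq:p2}\\
\nE{\Psi(E,N)+\PT(N)}&\le C_1\nA{N}(\nA{E}+\nA{N})/\sigma_r.\label{eq:p3}
\end{align}
\item If $\nA{N}\le c_1\sigma_r/C_1$, the unique fixed point of $\Psi(\cdot,N)$ is $M-[M+N]_r$.
\end{enumerate}
\end{prop}

\subsection{Continuation with a Smoothed Cutoff}

When $\kappa$ is large, the first perturbation $H\circ M$ can hide the small singular values of $M$. As in \cite{fancl}, we then start from a large cutoff and decrease it. The cutoff now moves through the spectrum of $M$, where there may be no gap. During this stage we therefore use a smoothed threshold. Let $\mathcal S_\gamma$ replace each singular value $\sigma$ by
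\begin{equation}\label{eq:smooth}
\sigma\, d^{-16/\cosh(\sigma/\gamma)}\ \text{ if }\sigma>\gamma,\qquad 0\ \text{ otherwise}.
\end{equation}
Put $L=\log(16\log d)$. The map $\mathcal S_\gamma$ has cutoff $\gamma$, and it barely changes singular values that are much larger than $L\gamma$.

\begin{prop}\label{pr:smooth}
For each $\gamma>0$ there is a set $\mathcal A_\gamma$ of $O(\log^2d)$ flat matrices, depending only on $M$ and $\gamma$, with the following property. Suppose that (N1)--(N3) hold with $\mathcal A\supseteq\mathcal A_\gamma$, and that $N$ is a real $m\times n$ matrix with $\nA{N}\le c_2\gamma$. Then $\mathcal S_\gamma(M+N)$ has rank at most $r$, and $E=M-\mathcal S_\gamma(M+N)$ satisfies $\nE{E+E^\top}\le C_2L^2\gamma$.
\end{prop}

\subsection{Complete Procedure}
\label{sec:proc}

The procedure is shown in Algorithm~\ref{alg:main}. It has $T$ continuation steps, and $T=0$ is allowed. Steps 9--10 are the FaNCL update with a single power step.

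\begin{algorithm}[ht]
\caption{Proximal gradient for nonconvex-regularized completion.}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\Omega$, $\PO(O)$, $p$, a regularizer with cutoff $\gamma$, an integer $T\ge0$.
\STATE $X^0\leftarrow0$, and $\gamma_t\leftarrow2^{T-t}\gamma$ for $0\le t\le T$;
\FOR{$t=0,1,2,\dots$}
\STATE $Z^t\leftarrow X^t+\frac1p\PO(O-X^t)$;
\IF{$t<T$}
\STATE $X^{t+1}\leftarrow\mathcal S_{\gamma_t}(Z^t)$;
\ELSIF{$t=T$}
\STATE $X^{t+1}\leftarrow\prox(Z^t)$;
\ELSE
\STATE $Q\leftarrow\QR(Z^tV^t)$, where $V^t$ holds the right singular vectors of $X^t$;
\STATE $X^{t+1}\leftarrow Q\prox(Q^\top Z^t)$;
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Steps 5 and 7 may be inexact. Our results allow any output that is within $d^{-7}\gamma_t$ of the exact one in spectral norm and has no larger rank. Given an upper bound $k\ge r$, and under the hypotheses of the theorems below, $O(\log(d+\sigma_1/\gamma))$ power iterations on a random block of $k$ vectors achieve this, except with probability $d^{-10}$ per step (Appendix~\ref{app:cold}). Since $Z^t$ is sparse plus low-rank, each iteration with $t>T$ takes $O(r\|\Omega\|_1+nr^2)$ time, where $\|\Omega\|_1$ is the number of observed entries.

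\subsection{Convergence Analysis}

Define the sampling level and the noise level by
\[
\delta=\sqrt{\frac{\mu r\Lambda}{mp}},\qquad
\omega=\tau\sqrt{\frac{n\Lambda}{p}},\qquad
\text{where }\Lambda=\log d\cdot\log(2+T\log d).
\]
The first theorem concerns the continuation stage. It needs no lower bound on $\sigma_r$.

\begin{theorem}\label{th:cont}
There is an absolute constant $C$ for which the following holds. Assume A1, A2 and
\begin{equation}\label{eq:cont}
C\omega\le\gamma,\qquad 2^T\gamma\ge\sigma_1,\qquad CL^2\delta\le1.
\end{equation}
With probability at least $1-d^{-10}$, every $X^t$ with $t\le T$ has rank at most $r$ and satisfies $\SN{X^t-M}\le CL^2\gamma_t$.
\end{theorem}

In particular, if $\gamma$ is of order $\omega$, then $\FN{X^T-M}=O(L^2\tau\sqrt{rn\Lambda/p})$. The next theorem is our main result.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ for which the following holds. Assume A1--A3 and $C\omega\le\gamma\le\sigma_r/(2b)$. Assume also that either
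\begin{center}
(a) $T=0$ and $C\delta\sigma_1\le\gamma$, \qquad or \qquad (b) condition (\ref{eq:cont}) holds.
\end{center}
Then, with probability at least $1-d^{-10}$:
\begin{enumerate}
\item Every iterate has rank at most $r$. There is a rank-$r$ matrix $\hat X$ with $\SN{X^t-\hat X}\le2^{T-t}\gamma$ for all $t>T$.
\item $\hat X$ is a fixed point of the exact proximal gradient step, and hence a critical point of (\ref{eq:obj}).
\item $\SN{\hat X-M}\le C\omega$. In particular, $\hat X=M$ when $\tau=0$.
\item The oracle estimator is unique, and $\SN{\hat X-X^{\rm or}}\le C\omega^2/\sigma_r$.
\end{enumerate}
The same holds if steps 9--10 are replaced by the exact step $X^{t+1}\leftarrow\prox(Z^t)$.
\end{theorem}

Take $\gamma=\sigma_r/(2b)$. In case (a), an expected number of entries
\[
mnp=O(\kappa^2\mu rn\log n)
\]
is enough. For square matrices and bounded $\kappa$, this matches the lower bound of \cite{ct10}. With exact steps, the iterates in case (a) are those of SVP. In case (b), take $T=\lceil\log_2(2b\kappa)\rceil$. Then
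\[
mnp=O\big(\mu rn\log n\,(\log\log n\kappa)^5\big)
\]
is enough. The noise condition is $\sigma_r\gtrsim\tau\sqrt{n\Lambda/p}$ in both cases, with no power of $r$, $\mu$ or $\kappa$. Table~\ref{tab:cmp} compares these results with the leave-one-out guarantees.

\begin{table}[ht]
\centering
\caption{Sufficient numbers of entries for $n\times n$ matrices. All methods listed reuse a single sample.}
\label{tab:cmp}
\begin{tabular}{c|c|c}\hline
method & entries (order) & noise covered\\\hline
SVP \cite{ding20} & $\kappa^6\mu^4r^6\,n\log n$ & no\\
factored gradient descent \cite{cll20} & $\kappa^{14}\mu^2r^2\,n\log n$ & no\\
nuclear norm regularization \cite{ccfmy20} & $\kappa^4\mu^2r^2\,n\log^3n$ & yes\\\hline
Algorithm~\ref{alg:main}, $T=0$ & $\kappa^2\mu r\,n\log n$ & yes\\
Algorithm~\ref{alg:main}, with continuation & $\mu r\,n\log n\,(\log\log n\kappa)^5$ & yes\\\hline
\end{tabular}
\end{table}

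\subsection{Oracle Accuracy}

The following shows that the limit pays $\tau^2/p$ for each of the $r(m+n-r)$ degrees of freedom, exactly as the oracle does. No debiasing step is needed.

\begin{corollary}\label{co:oracle}
Consider a sequence of problems with $\mathcal N(0,\tau^2)$ noise, $\tau>0$, that satisfy the hypotheses of Theorem~\ref{th:main}. If $\delta\to0$ and $\tau\Lambda\sqrt{n/p}\,/\sigma_r\to0$, then
\[
\frac{\FN{\hat X-M}^2}{\tau^2\,r(m+n-r)/p}\longrightarrow1\quad\text{in probability},
\]
and the same holds for $X^{\rm or}$.
\end{corollary}

\section{Conclusion}
\label{sec:concl}

In this paper, we showed that proximal gradient with a nonconvex low-rank regularizer completes an incoherent matrix from a number of random entries that is linear in its rank. For a cutoff in the stated range, the iterates stay low-rank, one warm-started power step per iteration is enough after the initial stage, and the limit agrees with the oracle estimator to first order in the noise.

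The analysis does not cover FaNCL exactly as published. Our stepsize on the unnormalized loss is $1/p$, whereas FaNCL uses a constant. Our warm start uses one previous iterate, and our continuation stage uses (\ref{eq:smooth}) in place of the regularizer's own proximal operator. Assumption A3 excludes the log-sum penalty. Finally, we do not claim that $\hat X$ is a global minimizer of (\ref{eq:obj}).

\appendix

\subsection{Proof of Proposition~\ref{pr:norms}}

Since $\nu\ge1/d$ and $C_0$ is large, the condition $\delta_J\le1$ implies that $\nu\le1$ and that $d$ exceeds any required constant.

\subsubsection{The noise as a second mask}
Let $u$ be a power of two in $(\nu m/2,\nu m]$. Split the $m$ rows and the $n$ columns into $u$ groups each, as evenly as possible. Let $P_0\in\{0,1\}^{m\times u}$ and $Q_0\in\{0,1\}^{n\times u}$ be the membership matrices, and let $\Theta$ be a $u\times u$ orthogonal matrix with entries $\pm u^{-1/2}$. Then
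\[
A_0=\lceil m/u\rceil^{-1/2}\lceil n/u\rceil^{-1/2}P_0\Theta Q_0^\top
\]
is flat, and all its $mn$ entries have the same modulus $\alpha\ge\sqrt{\nu/(8n)}$.

Put $\xi_{ij}=\operatorname{sign}((A_0)_{ij})\,G_{ij}/\tau$, with $\xi=0$ if $\tau=0$, and put $H'_{ij}=\Omega_{ij}\xi_{ij}/p$. Then
\begin{equation}\label{eq:W}
W=(\tau/\alpha)\,H'\circ A_0.
\end{equation}
As the noise is symmetric, the pairs $(H_{ij},H'_{ij})$ are i.i.d.\ and centered. Their cumulant generating function is
\[
\log\!\big(1+p\,(\Ex e^{(z_1+z_2\xi)/p}-1)\big)-z_1.
\]
For complex $|z_1|,|z_2|\le p/8$, Jensen's inequality gives $|\Ex e^{(z_1+z_2\xi)/p}-1|\le(3e)^{1/8}-1<1/2$. So the logarithm has modulus at most $p$. By Cauchy's estimate, every joint cumulant of order $j\ge2$ has modulus at most
\begin{equation}\label{eq:cum}
j!\,8^jp^{1-j}.
\end{equation}

\subsubsection{A moment bound}
Given some matrices called \emph{letters} and some called \emph{masks}, we form \emph{words} by three rules.
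\begin{itemize}
\item A letter is a word, and it is \emph{anchored}.
\item A product of two words is a word. It is anchored if at least one factor is.
\item If $D$ is an anchored word and $K$ is a mask, then $K\circ D$ is a word. It is not anchored.
\end{itemize}
Thus a word is anchored when it has a letter that lies outside all its masks. The \emph{size} of a word is the number of occurrences of letters and masks in it.

\begin{lemma}\label{le:moment}
Let $D$ be an anchored word with deterministic flat letters and with $k$ occurrences of masks from $\{H,H^\top,H',H'^\top\}$. If $k\nu\le p$, then
\[
|\Ex\tr D|\le d\,(256\,k\nu/p)^{k/2}.
\]
\end{lemma}

\begin{proof}
For $k=0$ the bound reads $|\tr D|\le d$, which is clear. Let $k\ge1$, and let $A_1,\dots,A_\ell$ be the letters from left to right. Then
\[
\tr D=\sum_{i_1,\dots,i_\ell}\ \prod_{f=1}^\ell(A_f)_{i_{f-1}i_f}\prod_{\text{masks }K}K_{i_gi_h},\qquad i_0=i_\ell,
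\]
where the mask $K$ encloses $A_{g+1},\dots,A_h$. View this mask as an edge between positions $g$ and $h$ of $\mathbb Z/\ell\mathbb Z$. It vanishes unless the index at one designated end (its row end) is at most $m$ and the index at the other (its column end) exceeds $m$.

\emph{The edges form a forest.} Suppose that some of them form a cycle. Each position meets an even number of the cycle's edges. Hence the number of those edges that enclose $A_f$ has the same parity for all $f$. This parity is even, because $D$ is anchored. Now take an outermost mask of the cycle. It is applied to an anchored word, so it encloses a letter that no mask inside it encloses. That letter is enclosed by exactly one edge of the cycle, a contradiction. So the edges form a forest, with $\ell-k$ components.

\emph{Expansion in cumulants.} By the moment--cumulant formula and independence, the expected product of the mask entries is a sum over partitions $\pi$ of the $k$ masks. Each block contributes a joint cumulant, times the indicator that all its masks are evaluated at the same entry. The cumulant does not depend on that entry, and it is zero for a singleton. Hence
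\[
|\Ex\tr D|\le\sum_\pi|S_\pi|\prod_{B\in\pi}|B|!\,8^{|B|}p^{1-|B|},
\]
where $\pi$ has no singletons. Here $S_\pi$ is the sum of $\prod_f(A_f)_{i_{f-1}i_f}$ after identifying the row ends within each block, and likewise the column ends. These identifications divide the positions into $v$ classes. Each class carries one index, which ranges over a fixed subset of $\{1,\dots,d\}$. Indices of different classes need not be distinct.

Let $\pi$ have $\beta$ blocks. The image of the forest has $v$ vertices, at most $\beta$ distinct edges and at most $\ell-k$ components. So $v\le\beta+\ell-k$, that is,
\begin{equation}\label{eq:count}
\ell-v\ge k-\beta.
\end{equation}

\emph{The bound $|S_\pi|\le d\nu^{\ell-v}$.} Write $A_f=P_fQ_f^*$ as in the definition of flatness, with $P_{\ell+1}=P_1$. Let $B_f(i)=Q_f^*e_ie_i^\top P_{f+1}$. Then $S_\pi=\tr Y$, where $Y=\sum B_1(i_1)\cdots B_\ell(i_\ell)$ and the sum is over the indices of the classes. For sums over any subset of indices,
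\[
\Big\|\sum_iB_f(i)\Big\|_2\le1,\quad
\sum_iB_f(i)B_f(i)^*\preceq\nu I,\quad
\sum_iB_f(i)^*B_f(i)\preceq\nu I,\quad
\SN{B_f(i)}\le\nu.
\]
Attach one auxiliary tensor factor $\mathbb C^d$ to each class. To position $f$, assign the following operator, whose second component acts on the factor of its class.
\begin{center}
\begin{tabular}{l|l|c}
position $f$ in its class & operator & norm at most\\\hline
the only one & $\sum_iB_f(i)\otimes e_1e_1^\top$ & $1$\\
the first of several & $\sum_iB_f(i)\otimes e_1e_i^\top$ & $\sqrt\nu$\\
neither first nor last & $\sum_iB_f(i)\otimes e_ie_i^\top$ & $\nu$\\
the last of several & $\sum_iB_f(i)\otimes e_ie_1^\top$ & $\sqrt\nu$
\end{tabular}
\end{center}
The ordered product of these $\ell$ operators is $Y\otimes(e_1e_1^\top)^{\otimes v}$. A class with $j$ positions contributes $\nu^{j-1}$ to the product of the norms. So $\SN{Y}\le\nu^{\ell-v}$, and (\ref{eq:count}) gives $|S_\pi|\le d\nu^{k-\beta}$.

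\emph{Summation.} Over all partitions with $\beta$ blocks, the sum of $\prod_B|B|!$ is $\frac{k!}{\beta!}\binom{k-1}{\beta-1}\le k^{k-\beta}\binom{k-1}{\beta-1}$. As there are no singletons, $\beta\le k/2$. Therefore
\[
|\Ex\tr D|\le d\,8^k\sum_{1\le\beta\le k/2}\binom{k-1}{\beta-1}\Big(\frac{k\nu}p\Big)^{k-\beta}\le d\,16^k\Big(\frac{k\nu}p\Big)^{k/2}.\qedhere
\]
\end{proof}

\subsubsection{Short words}
From now on, the masks are $H,H^\top,H',H'^\top$, each divided by $\delta_J$. The letters are $A/4$ and $A^\top/4$ for $A\in\mathcal A\cup\{A_0\}$, together with the $d^2$ \emph{small letters} $\nu e_ie_j^\top/(4d^2)$. Note that $\nu e_ie_j^\top$ is flat. Let $s_0=\lceil6\log_2d\rceil$. We claim that, with probability at least $1-d^{-10}$,
\begin{equation}\label{eq:short}
\SN{D}\le2^{-s}\quad\text{for every word $D$ of size }s\le2s_0.
\end{equation}

Call a word with its small letters left blank a \emph{pattern}. Writing each mask as a pair of brackets, and ignoring the order in which products are taken, there are at most $(2J+9)^{4s_0}$ patterns of size at most $2s_0$. Choose $\Gamma=O(\log d\,\log(2J))$ such that
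\[
\Gamma\ge2s_0,\qquad(2J+9)^{4s_0}\,d^3\,4^{-\Gamma}\le d^{-10}.
\]
For large $C_0$ we have $1024\,\Gamma\nu/p\le(\delta_J/4)^2$.

Let $D$ have size $s\le2s_0$ and $j$ small letters. Put $q=\lceil\Gamma/s\rceil$, so that $\Gamma\le qs\le2\Gamma$. Then
\[
\SN{D}^{2q}\le\tr(DD^*)^q=\nu^{-1}\sum_{i=1}^d\tr\big(\nu e_ie_i^\top(DD^*)^q\big).
\]
Up to scalar factors, each word on the right is anchored, has flat letters, and has at most $4\Gamma$ masks. By Lemma~\ref{le:moment}, each occurrence of a mask contributes a factor at most $1/4$. Each letter contributes $1/4$, and each small letter a further $d^{-2}$. Hence
\[
\Ex\SN{D}^{2q}\le d^3\,4^{-2qs}d^{-4qj}.
\]
A pattern has $d^{2j}$ fillings. By Markov's inequality, the probability that one of them violates (\ref{eq:short}) is at most $d^32^{-2qs}\le d^34^{-\Gamma}$. A union bound over the patterns proves the claim.

\subsubsection{All words}
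Assume (\ref{eq:short}). If $\SN{X}\le d^{-6}$, then $\sum_{ij}|X_{ij}|\le d^{-4}\le\nu/(4d^2)$. So $X$ is an absolutely convex combination of small letters, meaning that the moduli of the complex coefficients sum to at most $1$.

We show by induction on the size that every word has spectral norm at most $1$. For sizes up to $2s_0$, this follows from (\ref{eq:short}). In a larger word, pass repeatedly to the largest immediate subword until the size is at most $2s_0$. The subword reached has size greater than $s_0$, so its norm is at most $d^{-6}$. Replace it by an absolutely convex combination of small letters. Substituting a letter for a subword preserves the three rules, and the whole word is linear in that subword. So the word is an absolutely convex combination of smaller words, which completes the induction.

\subsubsection{The norms}
Let $\mathcal B_{\rm e}$ be the absolutely convex hull of the anchored words. Let $\mathcal B_{\rm a}$ be that of all words together with $I$. We have shown that
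\[
\{\SN{X}\le d^{-6}\}\subseteq\mathcal B_{\rm e}\subseteq\mathcal B_{\rm a}\subseteq\{\SN{X}\le1\}.
\]
Hence their gauges $\nE{\cdot}$ and $\nA{\cdot}$ are norms that satisfy (N1). Both sets are closed under transposition. The first rule gives (N3) and $\nE{A_0}\le4$, and the second gives (N2). The third shows that $\nA{H\circ X}$ and $\nA{H'\circ X}$ are at most $\delta_J\nE{X}$. Finally, (\ref{eq:W}) gives $\nA{W}\le4\delta_J\tau/\alpha\le\omega_J$.\hfill$\square$

\subsection{Proof of Proposition~\ref{pr:power}}

Define, in this order,
\begin{align*}
S&=(M^+E)^\top, & R&=(I-S)(I-\Pi_VS)^{-1}\Pi_V,\\
Y&=\Pi_U+NRM^+, & P&=Y(I+Y^\top Y-\Pi_U)^{-1}Y^\top,
\end{align*}
and
\begin{equation}\label{eq:Psi}
\Psi(E,N)=-(I-P)NR-PN.
\end{equation}

\subsubsection{The estimates}
By (N2) and the Neumann series, on the ball $\nA{X}\le1/2$ the map $X\mapsto(I-X)^{-1}$ is bounded by $2$ and is $4$-Lipschitz in $\nA{\cdot}$.

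By (N3), $\nA{S}\le4\nA{E}/\sigma_r$. So for small $c_1$, the inverse in $R$ is of this form. The last factor $\Pi_V$ of $R$ can be measured in $\nE{\cdot}$. Thus $\nE{R}\le C$, the map $E\mapsto R$ is $(C/\sigma_r)$-Lipschitz from $\nA{\cdot}$ to $\nE{\cdot}$, and $R=\Pi_V$ at $E=0$.

Next, $\nE{Y-\Pi_U}\le C\nA{N}/\sigma_r$. So $\nA{Y^\top Y-\Pi_U}\le1/2$ after decreasing $c_1$. In the same way, $\nE{P}\le C$, the matrix $P$ is $(C/\sigma_r)$-Lipschitz in each of $E$ and $N$ from $\nA{\cdot}$ to $\nE{\cdot}$, and $P=\Pi_U$ at $N=0$.

Each term of (\ref{eq:Psi}) contains $N$ and a factor $R$ or $P$. So (N2) gives (\ref{eq:p1}). Changing first $E$ and then $N$ gives (\ref{eq:p2}). Replacing $(P,R)$ by $(\Pi_U,\Pi_V)$ turns (\ref{eq:Psi}) into $-\PT(N)$, which gives (\ref{eq:p3}).

\subsubsection{The power step}
Let $X=M-E$ have rank $r$, and let $Z=M+N$. Since $S=S\Pi_V$, we have $X^\top(M^+)^\top=(I-S)\Pi_V$. This matrix has rank $r$ because $\SN{S}<1$. Its range is therefore the row space of $X$. As $I-\Pi_VS$ maps the range of $\Pi_V$ onto itself, $R$ has the same range.

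Moreover, $\Pi_VR=\Pi_V$ and $R\Pi_V=R$. Hence $ZR=M+NR=YM$ and $Y=ZRM^+$. So $Y$ and $ZV'$ have the same range. Since $Y=Y\Pi_U$, the matrix $P$ is the orthogonal projector onto this range, that is, $P=QQ^\top$. From $(I-P)(M+NR)=0$ we get
\[
M-PZ=(I-P)M-PN=\Psi(E,N).
\]

\subsubsection{The fixed point}
Let $\nA{N}\le c_1\sigma_r/C_1$. By (\ref{eq:p1}) and (\ref{eq:p2}), $\Psi(\cdot,N)$ is a contraction of the ball $\nA{E}\le c_1\sigma_r$. It has a unique fixed point, which is the limit of its iterates from $E=0$. By part 1, these iterates are the errors of subspace iteration on $Z=M+N$ started from $V$. (Each approximation has rank exactly $r$, since its error has norm less than $\sigma_r$.)

Every unit vector $x$ in the range of $V$ satisfies $\|Zx\|\ge3\sigma_r/4>\SN{N}\ge\sigma_{r+1}(Z)$. So $Z$ has a gap after its $r$th singular value, and no such $x$ is orthogonal to its leading $r$ right singular vectors. Subspace iteration therefore converges to $[Z]_r$.\hfill$\square$

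\subsection{Proof of Proposition~\ref{pr:smooth}}

By scaling, let $\gamma=1$. Take $c_2=1/76$. Since $\sigma_{r+1}(M+N)\le\SN{N}<1$, the rank is at most $r$.

Write $\bar X=X+X^\top$ for the symmetric $d\times d$ dilation of an $m\times n$ matrix $X$. Applying an odd function to $\bar X$ is the same as applying it to the singular values of $X$ and then dilating. Let $h=16\log d$, $Z=M+N$, and
\[
\eta(z)=z\,e^{-h/\cosh z},\qquad\varphi(z)=z-\eta(z).
\]
On $[-1,1]$ we have $|\eta|\le d^{-10}$. So $\SN{\eta(\bar N)}\le d^{-10}$, and the dilation of $\mathcal S_1(Z)$ is within $d^{-10}$ of $\eta(\bar Z)$. Also, $\bar M-\eta(\bar Z)=\varphi(\bar Z)-\varphi(\bar N)-\eta(\bar N)$. By (N1), it is enough to show that $\nE{\varphi(\bar Z)-\varphi(\bar N)}=O(L^2)$.

\subsubsection{A contour integral}
For $z=x+\mathrm iy$ with $|y|\le1$, we have $\operatorname{Re}\cosh z=\cosh x\cos y\ge e^{|x|}/4$. Also, $|1-e^{-w}|\le\min(2,|w|)$ when $\operatorname{Re}w\ge0$. So $\varphi$ is analytic on this strip, and
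\begin{equation}\label{eq:phi}
|\varphi(z)|\le(|x|+1)\min(2,\,4he^{-|x|}).
\end{equation}
Let $K_z=(zI-\bar M)^{-1}$. Cauchy's formula and the resolvent identity give
\begin{equation}\label{eq:cauchy}
\varphi(\bar Z)-\varphi(\bar N)=\frac1{2\pi\mathrm i}\int\varphi(z)D_z\,dz,
\end{equation}
where the integral is over the boundary of the strip, and
\[
D_z=(zI-\bar Z)^{-1}-(zI-\bar N)^{-1}=(I-K_z\bar N)^{-1}\,(K_z-I/z)\,(I-\bar N/z)^{-1}.
\]

\subsubsection{The set $\mathcal A_1$}
Let $\Pi=\Pi_U+\Pi_V$, so that $K_z-I/z=\Pi K_z-\Pi/z$. Let $\mathcal A_1$ consist of $\Pi_U$, $\Pi_V$ and the matrices $\Pi K_w^{\,j}$, where
\[
1\le j\le\lceil6\log_2d\rceil,\qquad w\in\mathbb Z\pm\mathrm i,\qquad|\operatorname{Re}w|\le h+1.
\]
There are $O(\log^2d)$ of them. They are flat by A1, because $K_w$ commutes with $\Pi$ and $\SN{K_w}\le1$.

If $z$ is on the contour and $|x|\le h$, choose such a $w$ with $|z-w|\le1/2$. Then $\Pi K_z=\sum_{j\ge0}(w-z)^j\,\Pi K_w^{\,j+1}$. By (N3), the terms covered by $\mathcal A_1$ contribute at most $8$ in $\nE{\cdot}$. The tail has spectral norm at most $2d^{-6}$, so it contributes at most $2$. Since $\nE{\Pi/z}\le8$, we get
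\[
\nE{K_z-I/z}\le18,\qquad\nA{K_z}\le19.
\]

\subsubsection{The estimate}
As $\nA{\bar N}\le1/38$, both inverses in the product formula for $D_z$ have $\nA{\cdot}$ at most $2$. Thus $\nE{D_z}\le72$ for $|x|\le h$. By (\ref{eq:phi}), $\int|\varphi|\,|dz|=O(\log^2h)=O(L^2)$. For $|x|>h$, use $\nE{D_z}\le d^6\SN{D_z}\le2d^6$. By (\ref{eq:phi}), this part of (\ref{eq:cauchy}) contributes $O(h^2d^{-10})$.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:cont}}

Apply Proposition~\ref{pr:norms} to the set consisting of (\ref{eq:dict}) and $\mathcal A_{\gamma_0},\dots,\mathcal A_{\gamma_{T-1}}$. It has $J=O(1+T\log^2d)$ elements, so $\delta_J=O(\delta)$ and $\omega_J=O(\omega)$. We work on the event of that Proposition.

Write $E^t=M-X^t$ and $N^t=Z^t-M$. Since $H$ is supported on the upper right block, (\ref{eq:Z}) gives $N^t=H\circ\bar E^t+W$. We may assume that $C_2\ge2$. Fix the constant
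\[
c_3=\min\big(c_2,\ c_1/(4C_1)\big).
\]
We prove by induction that $\nE{\bar E^t}\le4C_2L^2\gamma_t$ for $t\le T$.

At $t=0$, we have $\nE{\bar M}\le8\sigma_1\le8\gamma_0$. If the bound holds at $t$, then (N4) and (\ref{eq:cont}) give, for large $C$,
\begin{equation}\label{eq:Nt}
\nA{N^t}\le4C_2L^2\delta_J\gamma_t+\omega_J\le c_3\gamma_t.
\end{equation}
For $t<T$, Proposition~\ref{pr:smooth} now shows that $X^{t+1}$ has rank at most $r$. By (N1), the permitted inexactness adds at most $\gamma_t/d$ to the error. Thus
\[
\nE{\bar E^{t+1}}\le C_2L^2\gamma_t+\gamma_t/d\le4C_2L^2\gamma_{t+1}.
\]
The theorem follows because $\SN{E^t}\le\nE{\bar E^t}$.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:main}}

We keep the norms and notation of the previous proof. By taking $C$ large, we ensure in both cases that $\delta_J$, $\omega_J/\gamma$ and $1/d$ are smaller than any required constant. In both cases,
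\[
\nA{N^T}\le c_3\gamma.
\]
In case (b) this is (\ref{eq:Nt}). In case (a) it follows from $\nA{N^0}\le4\delta_J\sigma_1+\omega_J$.

Whenever $\nA{N}\le c_3\gamma$, we have $\sigma_{r+1}(M+N)<\gamma$ and $\sigma_r(M+N)>\sigma_r/2\ge b\gamma$. By A3,
\begin{equation}\label{eq:trunc}
\prox(M+N)=[M+N]_r.
\end{equation}

\subsubsection{Convergence}
Let $\mathcal E$ be the set of real $m\times n$ matrices with $\nE{E}\le c_1\gamma$. By (\ref{eq:trunc}), part 3 of Proposition~\ref{pr:power} and (\ref{eq:p1}),
\[
\nE{E^{T+1}}\le C_1c_3\gamma+\gamma/d\le c_1\gamma.
\]
So $E^{T+1}\in\mathcal E$, and $X^{T+1}$ has rank exactly $r$.

For $E\in\mathcal E$, put $N(E)=H\circ E+W$. By (N4), $\nA{N(E)}\le c_3\gamma$. By (\ref{eq:p1}) and (\ref{eq:p2}), the map $\Phi(E)=\Psi(E,N(E))$ sends $\mathcal E$ into itself. Its Lipschitz constant in $\nE{\cdot}$ is at most $C_1\delta_J+C_1c_3\le1/2$.

Let $t>T$, and suppose that $X^t$ has rank $r$ and $E^t\in\mathcal E$. Then $QQ^\top Z^t=M-\Phi(E^t)$. This matrix has rank $r$, and its $r$th singular value exceeds $\sigma_r/2\ge b\gamma$. By A3, the proximal operator leaves it unchanged. Hence $E^{t+1}=\Phi(E^t)$.

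Therefore $E^t$ converges to the unique fixed point $\hat E$ of $\Phi$ in $\mathcal E$, and
\[
\nE{E^t-\hat E}\le2c_1\gamma\,2^{T+1-t}\le2^{T-t}\gamma.
\]
The limit $\hat X=M-\hat E$ has rank at most $r$, and it has rank exactly $r$ since $\SN{\hat E}<\sigma_r$. This proves part 1.

\subsubsection{Criticality and error}
Let $\hat N=N(\hat E)$. Since $\hat E=\Psi(\hat E,\hat N)$, part 3 of Proposition~\ref{pr:power} and (\ref{eq:trunc}) give $\hat X=[M+\hat N]_r=\prox(Z(\hat X))$. The optimality condition of this proximal step is the criticality condition for (\ref{eq:obj}). This proves part 2.

By (\ref{eq:p1}), $\nE{\hat E}\le C_1(\delta_J\nE{\hat E}+\omega_J)$. Hence
\begin{equation}\label{eq:final}
\nE{\hat E}\le2C_1\omega_J,\qquad\nA{\hat N}\le2\omega_J,
\end{equation}
which proves part 3.

\subsubsection{The oracle}
Since $M\in\mathcal T$, the normal equations for $E^{\rm or}=M-X^{\rm or}$ are
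\begin{equation}\label{eq:normal}
E^{\rm or}=-\PT(H\circ E^{\rm or}+W).
\end{equation}
By (N2)--(N4), $\nE{\PT(H\circ E)}\le24\delta_J\nE{E}\le\nE{E}/2$. So (\ref{eq:normal}) has a unique solution. By (\ref{eq:p3}) and (\ref{eq:final}), $\hat E$ satisfies (\ref{eq:normal}) up to a remainder of size $O(\omega_J^2/\sigma_r)$ in $\nE{\cdot}$. Subtracting the two equations gives $\nE{\hat E-E^{\rm or}}=O(\omega_J^2/\sigma_r)$, which proves part 4.

\subsubsection{Exact steps}
With exact steps, (\ref{eq:trunc}) shows that the error is updated by $\Phi'(E)=M-[M+N(E)]_r$. This is the fixed point of $\Psi(\cdot,N(E))$, so it lies in $\mathcal E$. By (\ref{eq:p2}),
\[
\nE{\Phi'(E)-\Phi'(E')}\le C_1\delta_J\nE{E-E'}+\tfrac12\nE{\Phi'(E)-\Phi'(E')}.
\]
So $\Phi'$ has Lipschitz constant at most $2C_1\delta_J\le1/2$. It fixes $\hat E$, and the same conclusions follow.\hfill$\square$

\subsection{Proof of Corollary~\ref{co:oracle}}

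Let $\Delta=r(m+n-r)=\dim\mathcal T$, so that $\Delta\ge rn$. Since $\delta\to0$, we have $\nu/p\to0$ and $\Delta\to\infty$.

The operator $E\mapsto\PT(H\circ E)$ on $\mathcal T$ is self-adjoint for the Frobenius inner product. Its eigenvalues have modulus at most $24\delta_J$, as this bounds its norm in $\nE{\cdot}$. So (\ref{eq:normal}) gives $\FN{E^{\rm or}}=(1+O(\delta))\FN{\PT(W)}$.

The entries of $W$ are independent and centered, with variance $\tau^2/p$ and fourth moment $3\tau^4/p^3$. In the entry basis, the diagonal entries of $\PT$ are at most $2\nu$ and sum to $\Delta$. Hence $\FN{\PT(W)}^2$ has mean $\tau^2\Delta/p$ and variance at most $(\tau^2/p)^2\Delta(2+6\nu/p)$. Chebyshev's inequality proves the claim for $X^{\rm or}$.

Finally, $\hat X-X^{\rm or}$ has rank at most $3r$. By part 4 of Theorem~\ref{th:main}, its Frobenius norm is $O(\sqrt r\,\omega^2/\sigma_r)=o(\tau\sqrt{\Delta/p})$.\hfill$\square$

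\subsection{Computing Steps 5 and 7}
\label{app:cold}

This is the standard analysis of the randomized power method \cite{hmt11}. For the steps covered by the theorems, we have shown that $\sigma_{r+1}(Z^t)\le\gamma_t/2$ and $\SN{Z^t}\le\sigma_1+\gamma_t$. Write $Z=Z^t$. Let $\Xi$ be an $n\times k$ Gaussian matrix with $r\le k\le m$, and let $Q=\QR((ZZ^\top)^qZ\Xi)$. Let $V_r$ hold the leading $r$ right singular vectors of $Z$.

Except with probability $d^{-10}$, we have $\SN{\Xi}\,\SN{(V_r^\top\Xi)^+}\le d^{O(1)}$. For $i\le r$, the vector $(ZZ^\top)^qZ\Xi(V_r^\top\Xi)^+e_i$ equals $\sigma_i(Z)^{2q+1}$ times the $i$th left singular vector, plus a remainder of norm at most $d^{O(1)}(\gamma_t/2)^{2q+1}$. So every left singular vector with singular value at least $\gamma_t$ is within $d^{O(1)}4^{-q}$ of the range of $Q$. Consequently, $QQ^\top$ is within $d^{O(1)}4^{-q}$ of an orthogonal projector whose range contains these vectors exactly. For that projector, thresholding the projected matrix is exact, by Proposition~\ref{pr:small} in step 5 and by A3 in step 7.

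The map $\mathcal S_{\gamma_t}$ is within $d^{-10}\gamma_t$, in spectral norm, of a map that is $O(\log d)$-Lipschitz in the Frobenius norm. In step 7, truncation is Lipschitz near $Z$ because of the spectral gap. Thus $q=O(\log(d+\sigma_1/\gamma))$ gives accuracy $d^{-7}\gamma_t$. Projection does not increase singular values, so the rank of the output is no larger than that of the exact step.

\end{document}
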